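# A de Finetti theorem for multivariate dynamic linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constant dynamic linear model is derived from a judgement of symmetry about the observations alone: state-free linear combinations, taken over disjoint intervals of time, are exchangeable. No moments and no continuity in time are assumed. For every observable model, this judgement forces the series to be a signal plus conditionally independent observational noise. For two-step invertible models it also forces the state equation, and so characterises the model. For all other models, no equalities between finite-horizon expectations can characterise the distribution-free model. The normal model with unknown covariance matrices, and the second-order model used in Bayes linear analysis, are shown to have representation theorems in every case.

## 1 Introduction

A dynamic linear model (DLM) is written in terms of quantities which nobody observes: a state vector, two noise sequences, and the covariance matrices of those noises (West and Harrison 1989). A subjectivist will ask which beliefs about the observations call for such a model. For random samples, the answer is the theorem of de Finetti (1937), whose second-order form is due to Goldstein (1986). There are similar theorems for Lévy processes (Bühlmann 1960), normal samples (Freedman 1963; Kingman 1972) and Markov chains (Diaconis and Freedman 1980). In each, the hidden quantity produced is a fixed parameter. We know of no such theorem for an evolving state which is observed with error.

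Wilkinson and Goldstein (1995) supply two ingredients. They form linear combinations of the observations from which the state has been eliminated. They also show that these, and their quadratic products, have a symmetry which they call *n-step exchangeability*. This allows them to learn about both covariance matrices without distributional assumptions. For simplicity they work with models which they call *two-step invertible*. Their argument runs from the model to the symmetry.

This paper treats the converse. We impose the symmetry, in distribution, at every sampling rate, and construct from it the observational noise, the state and the state noise. The main result, Theorem 4, is that this succeeds exactly for the two-step invertible models, and that outside this class no other symmetry can succeed. We also characterise, for all observable models, the normal DLM with unknown covariance matrices (Theorem 11) and the second-order DLM (Theorem 12). Theorem 13 shows that the only obstruction in the distribution-free case is a failure of infinite divisibility.

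The state-free combinations are analogues of the generalised increments of Matheron (1973). Independence over disjoint intervals is studied for generalised processes by Gel'fand and Vilenkin (1964) and Rao (1971). Continuity is assumed there, which excludes observational noise. Splitting a measurable stationary covariance function into continuous and discontinuous parts goes back to Crum (1956). Other borrowed ideas are credited where they are used. We illustrate the results with the locally constant and locally linear models.

## 2 The dynamic linear model

### 2.1 The general model

Let $\mathbb T$ be the set of dyadic rationals, so that the sampling interval may be halved indefinitely. A *series* is any family $X=(X_t)_{t\in\mathbb T}$ of random vectors in $\mathbb R^r$. Fix a $p\times r$ matrix $F$ and a $p\times p$ matrix $A$. The transition matrix for unit time is $G=e^A$, and the functions $t\mapsto F^Te^{tA}\theta$ are the *forecast functions*.

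We assume *observability*: only $\theta=0$ gives the zero forecast function. This can always be arranged by factoring out the unobservable subspace.

**Definition 1** *A series is a* constant DLM *if, possibly on an enlarged probability space,*

$$X_t=F^T\Theta_t+\nu_t,\qquad \Theta_t=e^{(t-s)A}\Theta_s+\omega_{s,t}\quad(s<t),\tag{1}$$

*where $\omega_{s,t}=\int_s^te^{(t-u)A}\,dL_u$ and, conditionally on some random pair $(\rho,\psi)$, the $\nu_t$ are independent with common law $\rho$ and $L$ is an independent Lévy process with characteristic exponent $\psi$.*

The laws of both noises are thus unknown. No restriction is placed on $\Theta_0$.

Following Wilkinson and Goldstein (1995), we call the model *two-step invertible* if for each sampling interval $h=2^{-k}$ there is a matrix $H_h$ with $H_hF^T=F^Te^{hA}$. This says that every $e^{hA}$ preserves the kernel of $F^T$. By observability, it is equivalent to $\operatorname{rank}F=p$.

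### 2.2 State-free observables

A *contrast* is a finitely supported function $\mu:\mathbb T\to\mathbb R^r$ with $\sum_t\mu_t^TF^Te^{tA}=0$. We use the same name for the observable $X(\mu)=\sum_t\mu_t^TX_t$. Unless otherwise stated, an *interval* is closed and bounded, has end points in $\mathbb T$, and may be a single point.

Forecast functions are analytic. Hence, for any interval $J$ of positive length, there is a linear function $\theta^J(X)$ of finitely many $X_t$, $t\in J$, which returns $\theta$ when $X_t=F^Te^{tA}\theta$. The components of

$$X_t^J=X_t-F^Te^{tA}\theta^J(X)$$

are contrasts supported in $J\cup\{t\}$. In particular, all contrasts supported in $J$ vanish exactly when the series agrees on $J$ with a forecast function.

Write $\theta^{[0,1]}(X)=\sum_iB_iX_{a_i}$. The *reduced series* $X^{[0,1]}$ has the same contrasts as $X$, and its components span them. It takes values in the Polish space

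$$\mathcal X=\{x\in(\mathbb R^r)^{\mathbb T}:\theta^{[0,1]}(x)=0\},$$

and we call its law the *contrast law* of $X$. On $\mathcal X$ we again write $X$ for the coordinate process. Shifting all contrasts by $s\in\mathbb T$ corresponds to the map $\tau_s$ given by

$$X_t\circ\tau_s=X_{s+t}-F^Te^{tA}\theta_s,\qquad\theta_s=\sum_iB_iX_{s+a_i}.\tag{2}$$

For a contrast $\mu$, put

$$u_\mu(s)=\sum_{t\ge s}e^{(t-s)A^T}F\mu_t,\qquad s\in\mathbb R .$$

This function shifts with $\mu$, and vanishes outside any interval which supports $\mu$. In a constant DLM,

$$X(\mu)=\sum_t\mu_t^T\nu_t+\int u_\mu^T\,dL .\tag{3}$$

Given $(\rho,\psi)$, the contrast law is therefore the law $P_{\rho,\psi}$ determined by

$$\mathrm E\,e^{iX(\mu)}=\prod_t\hat\rho(\mu_t)\,\exp\int\psi(u_\mu(s))\,ds,\tag{4}$$

where $\hat\rho$ is the characteristic function of $\rho$.

**Lemma 2** *A series is a constant DLM if and only if its contrast law is a mixture of laws of the form $P_{\rho,\psi}$.*

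*Proof*

Necessity is clear. For sufficiency, identify $\psi$ with the law of $L_1$. By (4), the map $(\rho,\psi)\mapsto P_{\rho,\psi}$ is continuous. It therefore has a universally measurable right inverse on its range (Kechris 1995, Theorem 18.1), and the mixture may be taken over $(\rho,\psi)$.

The transfer theorem (Kallenberg 2002, Theorem 6.10) gives $(\rho,\psi,\nu,L)$ on an enlarged space such that (3) holds almost surely for all contrasts. The series then differs from the solution of (1) with $\Theta_0=0$ by a forecast function, which we absorb into $\Theta_0$. □

### 2.3 Example

The *locally constant model*, used for sales data by Wilkinson and Goldstein (1995), has $F=I$ and $A=0$. It is two-step invertible. On a grid of spacing $h$, its contrasts are spanned by the components of the differences $X_t-X_{t-h}$.

The univariate *locally linear model* has

$$F=\begin{pmatrix}1\\0\end{pmatrix},\qquad A=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

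Its state consists of a level and a slope, and its contrasts are spanned by second differences. It is not two-step invertible.

## 3 Exchangeable contrasts

### 3.1 The exchangeability judgement

Let $\mathcal F_I$ be the $\sigma$-field generated by the contrasts supported in $I$.

**Definition 3** *The contrasts of a series are* exchangeable *if*

$$\mathrm E\prod_{j=1}^kf_j=\mathrm E\prod_{j=1}^kf_j\circ\tau_{s_j}$$

*whenever the intervals $I_1,\dots,I_k$ are disjoint, the intervals $I_1+s_1,\dots,I_k+s_k$ are disjoint, and each $f_j$ is bounded and $\mathcal F_{I_j}$-measurable.*

In words, separate stretches of the series may be moved and reordered without changing our beliefs about their state-free features. The main result is as follows. Its proof is completed in Section 7.

**Theorem 4** *For an observable pair $(F,A)$, the following are equivalent.*

*(i) The model is two-step invertible.*

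*(ii) A series is a constant DLM if and only if its contrasts are exchangeable.*

*(iii) There is a family of bounded measurable functions $f$, each depending on the series over a bounded period only, such that a series is a constant DLM if and only if $\mathrm Ef(X)=0$ for every $f$ in the family.*

Statement (iii) covers every characterisation by judgements that one finite collection of observables has the same law as another.

### 3.2 Example

For the locally constant model, Definition 3 says the following at each spacing $h=2^{-k}$. Runs of consecutive differences may be moved freely, provided that at least one difference is omitted between any two runs. This is 2-step exchangeability, imposed on distributions and without the requirement of invariance under reflection. For the locally linear model, the second differences are to be 3-step exchangeable in the same sense.

One sampling rate would not be enough. Suppose that weekly differences form a normal moving average of order one, with positive lag-one correlation. They are then 2-step exchangeable. In a locally constant model, however, their lag-one covariance given the noise laws would be $-\mathrm{Var}(\nu_t)$.

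### 3.3 Representation for exchangeable contrasts

Call a law on $\mathcal X$ *elementary* if it is invariant under every $\tau_s$, and makes $\mathcal F_{I_1},\dots,\mathcal F_{I_k}$ independent whenever the intervals are disjoint. By (4), each $P_{\rho,\psi}$ is elementary. The next result uses the classical averaging proof of de Finetti's theorem.

**Theorem 5** *The contrasts are exchangeable if and only if the contrast law is a mixture of elementary laws. The mixing measure is unique.*

*Proof*

Any such mixture is clearly exchangeable. For the converse, call $f$ *local* if it is bounded and $\mathcal F_I$-measurable for some $I$. The sequence $f\circ\tau_1,f\circ\tau_2,\dots$ is second-order $n$-step exchangeable for some $n$. Its averages therefore converge in $L^2$ to a limit $M_f$ (Wilkinson and Goldstein 1995, Theorem 1).

Consider two averages of $f\circ\tau_s$, each over $m$ shifts spaced at least one unit apart. In the second moment of either, and in the expectation of their product, all but $O(m)$ of the $m^2$ terms involve disjoint intervals and have one common value. The mean squared difference of the averages is thus $O(1/m)$. So all such averages tend to $M_f$, and $M_{f\circ\tau_s}=M_f$.

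Let $f_1,\dots,f_k$ be local on disjoint intervals, and let $g_1,\dots,g_l$ be local. Approximate the $M_{g_i}$ and the $M_{f_j}$ by averages over periods which are disjoint from each other and from those intervals. On expanding the products, exchangeability gives every term the same expectation. In the limit,

$$\mathrm E\Big(\prod_jf_j\prod_iM_{g_i}\Big)=\mathrm E\Big(\prod_jM_{f_j}\prod_iM_{g_i}\Big).$$

Let $\mathcal I$ be generated by all the $M_g$. The monotone class theorem gives $\mathrm E(\prod_jf_j\mid\mathcal I)=\prod_jM_{f_j}$. There are countably many intervals and shifts, and each $\mathcal F_I$ is countably generated. Hence the conditional law given $\mathcal I$ is almost surely elementary.

Finally, under an elementary law $P$ the averages converge to $\int f\,dP$. In any mixture, the joint law of these integrals is thus that of the $M_f$, and this determines the mixing measure. □

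## 4 The observation equation

### 4.1 Separation of signal from noise

In this section $(F,A)$ is any observable pair. We work on $\mathcal X$ under an elementary law, with all $\sigma$-fields completed. Put $D_h=X_h-X_0$ and $C_h=F^T(e^{hA}-I)$, so that $C_h=O(h)$. By (2),

$$D_h\circ\tau_s=X_{s+h}-X_s-C_h\theta_s .\tag{5}$$

The following lemma takes the place of moment assumptions. It is proved in the appendix.

**Lemma 6** *The laws of $X_t$, and hence of $\theta_t$, are tight as $t$ ranges over any bounded subset of $\mathbb T$.*

**Theorem 7** *Under any elementary law, $X_t=S_t+\nu_t$, where*

*(i) the $\nu_t$ are independent and identically distributed, with $\nu_t=\nu_0\circ\tau_t$;*

*(ii) $S$ is uniformly continuous in probability on bounded sets, and its contrast law is elementary;*

*(iii) the contrasts of $S$ are independent of $(\nu_t)$.*

*Any other decomposition into a process continuous in probability and an independent, identically distributed family differs from this one by a constant.*

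We call $S$ the *signal*.

*Proof*

*Construction.* Let $f_1,f_2,\dots$ be dense in the unit ball of $C_0(\mathbb R^r)$. The random vectors $(2^{-l}f_l(D_h))_{l\ge1}$ are bounded in the Hilbert space of square-integrable $\ell^2$-valued variables. By the Banach–Saks theorem, there is a deterministic sequence $h_k\downarrow0$ in $\mathbb T$ along which their Cesàro means converge in norm. These means converge almost surely along some sequence $n_j$.

The empirical distribution of $D_{h_1},\dots,D_{h_{n_j}}$ therefore converges vaguely, almost surely. By Lemma 6 the limit has expected mass one, so the convergence is weak.

If the empirical distributions of a sequence $(y_k)$ converge weakly along $n_j$, write $\operatorname{loc}(y_k)$ for the vector of lowest marginal medians of the limit. This is unaffected by changing finitely many terms, and

$$\operatorname{loc}(y_k+z_k)=\operatorname{loc}(y_k)+z\qquad\text{if }z_k\to z .$$

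By (5) and shift invariance, we may define, almost surely,

$$S_t=\operatorname{loc}(X_{t+h_k}),\qquad\nu_t=X_t-S_t=-\operatorname{loc}(D_{h_k}\circ\tau_t)=\nu_0\circ\tau_t .$$

For any interval $J$ of positive length,

$$S_t-F^Te^{tA}\theta^J(X)=\operatorname{loc}(X^J_{t+h_k}).\tag{6}$$

Taking $J=[t,t+\delta]$ shows that $\nu_t$ is $\mathcal F_{[t,t+\delta]}$-measurable for every $\delta>0$. This proves (i). It also makes each contrast of $S$ supported in $[a,b]$ measurable for every $\mathcal F_{[a,b+\delta]}$, so the contrast law of $S$ is elementary. Moreover, $S$ is tight on bounded sets, and

$$(S_h-S_0)\circ\tau_s=S_{s+h}-S_s-C_h\theta_s .\tag{7}$$

*Continuity.* Fix $\lambda\in\mathbb R^r$, and put

$$Z_h=\exp\{i\lambda^T(S_h-S_0)\},\qquad\phi(h)=\mathrm EZ_h .$$

Let $\mathcal G_\delta$ be generated by the $\mathcal F_{[\eta,\delta]}$ with $0<\eta<\delta$. Take $J=[\delta/2,\delta]$ in (6), at $t=0$ and at $t=h<\delta$. Only strictly positive times occur on the right, so $S_h-S_0-C_h\theta^J(X)$ is $\mathcal G_\delta$-measurable. Thus for each $\delta$ there are $\mathcal G_\delta$-measurable variables $Z_h^\delta$ of modulus one with

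$$\mathrm E|Z_h-Z_h^\delta|\to0\qquad(h\downarrow0).$$

For every bounded $\mathcal G_1$-measurable $Z$, it follows that

$$\mathrm E(Z\overline{Z_g})-\mathrm E(Z)\overline{\phi(g)}\to0\qquad(g\downarrow0).$$

Indeed, if $Z$ is $\mathcal F_{[\eta,1]}$-measurable then it is independent of $Z_g^{\eta/2}$, and such variables are dense in $L^1(\mathcal G_1)$.

We apply this with $Z=Z_h^1$. By (7) and Lemma 6, we also have $\mathrm E(Z_h\overline{Z_g})-\phi(h-g)\to0$ as $h\downarrow0$, uniformly in $0<g<h$. Together these give

$$\lim_{h\downarrow0}\ \limsup_{g\downarrow0}\ \big|\phi(h-g)-\phi(h)\overline{\phi(g)}\big|=0 .\tag{8}$$

Let $\ell=\liminf_{h\downarrow0}|\phi(h)|$. Taking both $h$ and $g$ in (8) along a sequence which attains $\ell$, we get $\ell\le\ell^2$. For all small $\lambda$, tightness gives $\ell>0$, and hence $\ell=1$.

Every subsequential limit law of $S_h-S_0$, as $h\downarrow0$, thus has a characteristic function of modulus one near the origin. It is therefore a point mass, at $c$ say. By (7), $S_{kh}-S_0\to kc$ in probability along the same sequence, for every positive integer $k$. Tightness of $S$ on $[0,1]$ forces $c=0$. So $S_h\to S_0$ in probability, and (7) with Lemma 6 completes (ii).

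*Independence.* Let $f$ be a bounded continuous function of finitely many contrasts of $S$, and $g$ a bounded function of finitely many $\nu_t$. By (ii), $f\circ\tau_{h_k}\to f$ in $L^2$. For large $k$ the variables $g\circ\tau_{h_k}$ involve disjoint sets of times. They are thus independent, and converge weakly in $L^2$ to $\mathrm Eg$. Hence

$$\mathrm E(fg)=\mathrm E\big[(f\circ\tau_{h_k})(g\circ\tau_{h_k})\big]\to\mathrm Ef\,\mathrm Eg,$$

which proves (iii).

*Uniqueness.* Suppose that $X=S'+\nu'$ is another decomposition, possibly on an enlarged space. The empirical distribution of the $X_{t+h_k}$ converges in probability to the law of $\nu'_0$ translated by $S'_t$. So $S_t-S'_t$ is the vector of lowest medians of $\nu'_0$. □

### 4.2 Deterministic series

We shall need the following special case.

**Lemma 8** *If the contrasts of a function $x:\mathbb T\to\mathbb R^r$ are unchanged by shifts, then there are vectors $\alpha,\beta$ with*

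$$x_t=\alpha+F^T\int_0^te^{uA}\beta\,du .$$

*Thus $x$ is the constant DLM with $\nu_t=\alpha$ and $L_t=t\beta$.*

*Proof*

The contrast law is an elementary point mass, so $x$ extends continuously to $\mathbb R$ by Theorem 7. By hypothesis, $x_{t+s}-x_t=F^Te^{tA}b(s)$ for some function $b$. Observability shows that $b$ is continuous and that

$$b(s+t)=b(s)+e^{sA}b(t).$$

Integrate over $s\in[0,\eta]$, with $\eta$ so small that $\int_0^\eta e^{sA}ds$ is invertible. This shows that $b$ is differentiable. Then $b'(s)=e^{sA}b'(0)$, and we take $\alpha=x_0$ and $\beta=b'(0)$. □

## 5 The state equation

### 5.1 Two-step invertible models

**Theorem 9** *If the model is two-step invertible, every elementary law has the form $P_{\rho,\psi}$.*

*Proof*

Choose $K$ with $KF^T=I$. The components of $(I-F^TK)S_t$ are contrasts supported at the single time $t$. These vectors are therefore independent and identically distributed. They are also continuous in probability, so they equal a constant, which we absorb into $\nu_t$. Then $S_t=F^T\Theta_t$, where $\Theta_t=KS_t$. Extend $\Theta$ to real times by continuity in probability.

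The components of $\omega_{s,t}=\Theta_t-e^{(t-s)A}\Theta_s$ are contrasts of $S$ supported in $\{s,t\}$. Their joint law is shift invariant, and they are independent of $(\nu_t)$. They are independent over disjoint intervals, and hence, by continuity, over real intervals which share at most end points.

The process $e^{-tA}\Theta_t$ has increments $e^{-tA}\omega_{s,t}$. It thus has independent increments and is continuous in probability, so it has a right-continuous version with left limits (Sato 1999, Theorem 11.5). Define

$$L_t=\Theta_t-\Theta_0-A\int_0^t\Theta_u\,du .\tag{9}$$

Substituting $\Theta_u=e^{(u-s)A}\Theta_s+\omega_{s,u}$ gives

$$L_t-L_s=\omega_{s,t}-A\int_s^t\omega_{s,u}\,du .$$

So $L$ has stationary independent increments, and is a Lévy process independent of $(\nu_t)$. Solving (9) for $\Theta$ gives the state equation in (1). □

Theorems 5 and 9, with Lemma 2, prove that (i) implies (ii) in Theorem 4.

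### 5.2 Example

Suppose that the differences of a multivariate series are 2-step exchangeable, in distribution, at every sampling rate. Then

$$X_t=\Theta_0+L_t+\nu_t,$$

where, conditionally on their laws, $L$ is a Lévy process and the $\nu_t$ are independent and identically distributed errors, independent of $L$. Bühlmann's theorem concerns the case in which adjacent increments may also be exchanged, so that there is no observational noise.

By Theorem 7, each elementary law determines the errors up to a constant. When fourth moments exist and the conditional means vanish, $\mathrm{Var}(\nu_t\mid\rho)$ and $\mathrm{Var}(L_1\mid\psi)$ are the random matrices $V^\nu$ and $V^\omega$ adjusted by Wilkinson and Goldstein (1995). Their assumption that the quadratic products of the unobservable noises are exchangeable is here a consequence of beliefs about observables.

## 6 Representations for general observable models

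We now drop two-step invertibility. The state can no longer be read off from the current value of the signal.

### 6.1 The normal model

In the normal case we can construct a state from predictions, using the idea of Akaike (1974).

**Lemma 10** *A centred normal elementary law is the contrast law of (1) with $\nu_t\sim N(0,V)$ and $L$ a driftless Brownian motion with covariance matrix $W$, for some non-negative definite $V$ and $W$. The components of $\nu_t$ and $\Theta_t$, $t\in\mathbb T$, may be taken in the closed linear span of the contrasts.*

*Proof*

The $D_h$ are normal and tight, so their fourth moments are bounded for $0<h\le1$. The law of $\nu_h-\nu_0$ does not depend on $h>0$, and is the limit of the law of $D_h$. It is therefore normal, and $\nu_0$ has finite fourth moments. Subtract a constant so that $\mathrm E\nu_0=0$.

Now $S_h-S_0\to0$ in $L^2$, and so $n^{-1}\sum_{k\le n}D_{h_k}\to-\nu_0$ in $L^2$. Hence $\nu$ and $S$ lie in the closed linear span of the contrasts, and are jointly normal. Put $V=\mathrm{Var}(\nu_0)$.

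Let $\mathrm{Pr}_t$ denote orthogonal projection onto the closed span of the contrasts of $S$ supported in $(-\infty,t]$. By independence and $L^2$ continuity, it annihilates those supported in $[t,\infty)$. For intervals $J\subset(-\infty,t]$ and $J'\subset[t,\infty)$ of positive length, put

$$U_t=\theta^J(S)+\mathrm{Pr}_t\big(\theta^{J'}(S)-\theta^J(S)\big).$$

This does not depend on the intervals, or on the choice of the functions $\theta^J,\theta^{J'}$. Also,

$$S_t-F^Te^{tA}U_t=\mathrm{Pr}_t\big(S_t-F^Te^{tA}\theta^{J'}(S)\big)=0 .$$

For $s<t$, with $J$ to the left of $s$ and $J'$ to the right of $t$,

$$U_t-U_s=(\mathrm{Pr}_t-\mathrm{Pr}_s)\big(\theta^{J'}(S)-\theta^J(S)\big).$$

These increments are orthogonal over non-overlapping intervals, and are independent of $(\nu_t)$. So $\Theta_t=e^{tA}U_t$ satisfies (1), with independent normal disturbances $\omega_{s,t}=e^{tA}(U_t-U_s)$.

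The construction of $\omega_{s,t}$ commutes with shifts, so its variance $W_{t-s}$ depends only on $t-s$. When $t/h$ is a positive integer,

$$W_t=\sum_{0\le j<t/h}e^{jhA}W_he^{jhA^T}.$$

Taking traces at $t=1$ shows that $W_h/h$ is bounded for $h=2^{-k}$. Let $W$ be a subsequential limit. The sum is then a Riemann sum, and

$$W_t=\int_0^te^{uA}We^{uA^T}du .\tag{10}$$

This is the variance obtained when $L$ is Brownian motion with covariance matrix $W$. □

**Theorem 11** *Let $(F,A)$ be any observable pair. The following are equivalent.*

*(i) The series is a constant DLM in which, given a random pair $(V,W)$, $\nu_t\sim N(0,V)$ and $L$ is a driftless Brownian motion with covariance matrix $W$.*

*(ii) The contrasts are exchangeable, and the shifts of any one contrast to finitely many disjoint intervals form a spherically symmetric random vector.*

*Proof*

Clearly (i) implies (ii). Assume (ii), and let $P$ be the random elementary law of Theorem 5. Given $P$, widely spaced shifts of $X(\mu)$ are independent and identically distributed.

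An infinite spherically symmetric sequence is a mixture of centred normal samples (Freedman 1963; Kingman 1972). So the law of $X(\mu)$ under $P$ is almost surely centred normal. Apply this to the countably many rational combinations of coordinates of the reduced series. Then $P$ is almost surely centred normal, and (i) follows from Lemma 10 and the proof of Lemma 2. □

A prior distribution over both covariance matrices is thus implied by beliefs about observables.

### 6.2 The Bayes linear model

Call the contrasts *second-order exchangeable* if they have finite variances and satisfy two conditions. Their means and covariances are unchanged by a common shift. Also, if $\mu$ and $\mu'$ are supported in disjoint intervals, then $\mathrm{Cov}(X(\mu),X(\mu'))$ is unchanged by separate shifts which keep the intervals disjoint.

**Theorem 12** *Let $(F,A)$ be any observable pair. The contrasts are second-order exchangeable if and only if (1) holds with*

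$$\nu_t=\alpha+\nu_t^\circ,\qquad\omega_{s,t}=\int_0^{t-s}e^{uA}\beta\,du+\omega^\circ_{s,t},$$

*where $\alpha,\beta$ are square-integrable random vectors, and the residuals have the following properties.*

*(i) They have mean zero, and are uncorrelated with $\alpha$ and $\beta$.*

*(ii) The $\nu_t^\circ$ have a common variance $V$, and are uncorrelated with each other and with every $\omega^\circ_{s,u}$.*

*(iii) The $\omega^\circ_{s,t}$ are uncorrelated over non-overlapping intervals, with variances $W_{t-s}$ of the form (10) for a non-negative definite $W$.*

*Proof*

On a grid of spacing $h$ which supports $\mu$, (1) gives

$$X(\mu)=\sum_t\mu_t^T\nu_t+\sum_tu_\mu(t)^T\omega_{t-h,t},$$

from which sufficiency follows.

For necessity, average shifts as in Theorem 5 to write $X(\mu)=M(\mu)+R(\mu)$. The limit $M(\mu)$ is linear in $\mu$ and unchanged by shifts. The $R(\mu)$ have mean zero and are uncorrelated with every $M(\mu')$. Their covariances are shift invariant, and vanish across disjoint intervals.

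The centred normal law with the covariances of $R$ is therefore elementary. The quantities of Lemma 10 lie in the closed span of its contrasts, which is isometric to the closed span of the $R(\mu)$. Their images provide a state, and residuals satisfying (i)–(iii).

For each $\xi$ in the closed span of the $M(\mu)$, the functional $\mu\mapsto\mathrm E(\xi M(\mu))$ gives the contrasts of a function as in Lemma 8. These functions form a finite-dimensional space, so their coefficients may be chosen linear and continuous in $\xi$. The Riesz theorem then gives $\alpha$ and $\beta$ in that closed span. What remains of $X$ is a forecast function, which we absorb into $\Theta_0$. □

### 6.3 Infinitely divisible signals

**Theorem 13** *Let $(F,A)$ be any observable pair. An elementary law has the form $P_{\rho,\psi}$ if and only if every finite vector of contrasts of its signal is infinitely divisible.*

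*Proof*

Necessity follows from (3) and the uniqueness in Theorem 7. For sufficiency, note from (4) that the laws $P_{\rho,\psi}$ are closed under convolution. By Theorem 7, it is thus enough to show that any infinitely divisible elementary law $Q$ has this form.

The Lévy–Khintchine theorem for processes (Rosiński 2018, Corollary 2.9) gives $Q$ a unique normal covariance and a unique Lévy measure $\Lambda$ on $\mathcal X\setminus\{0\}$. These determine $Q$ up to a deterministic translation, and $\int\min(1,x(\mu)^2)\,d\Lambda<\infty$ for every $\mu$.

By uniqueness, both are shift invariant. If $\mu,\mu'$ are supported in disjoint intervals, independence makes their normal covariance zero and gives

$$\Lambda\{x(\mu)\ne0,\ x(\mu')\ne0\}=0 .\tag{11}$$

Lemma 10 therefore deals with the normal part.

For $x\ne0$, consider the intervals on which $x$ does not agree with a forecast function. There is at least one. By (11), for $\Lambda$-almost every $x$ any two of them meet, so they have a common point $s\in\mathbb R$. Then $x$ is a forecast function on each side of $s$. This point is unique, as otherwise $x$ would be a forecast function everywhere. Up to a forecast function, we thus have

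$$x_t=f_{s,z}(t)+y\,1\{t=s\},\qquad f_{s,z}(t)=F^Te^{(t-s)A}z\,1\{t\ge s\}.\tag{12}$$

Shifts change $s$, but not $z$ or $y$.

For $s\in[0,1]$, the vector of contrasts $\theta^{[2,3]}(x)-\theta^{[-2,-1]}(x)$ equals $e^{-sA}z$. So

$$\int_{s\in[0,1]}\min(1,|z|^2)\,d\Lambda<\infty .$$

A locally finite measure on $\mathbb R$ which is invariant under dyadic shifts is a multiple of Lebesgue measure. On $\{z\ne0\}$, the image of $\Lambda$ under $(s,z)$ is therefore $ds\,\Pi(dz)$, for a Lévy measure $\Pi$. In particular, $s\notin\mathbb T$ almost everywhere on this set, so the term in $y$ is absent. Since $f_{s,z}(\mu)=u_\mu(s)^Tz$, this part of $\Lambda$ is the one produced in (3) by a Lévy process with Lévy measure $\Pi$.

On $\{z=0\}$ we must have $s\in\mathbb T$, and each such $s$ carries the same Lévy measure for $y$. This part of $\Lambda$ is produced by infinitely divisible observational noise.

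Hence $Q$ is the translate of some $P_{\rho,\psi}$ by a deterministic function. Both laws are shift invariant, so the contrasts of this function are unchanged by shifts. Lemma 8 completes the proof. □

## 7 Models which are not two-step invertible

### 7.1 Jumps with a signed intensity

Suppose that $\operatorname{rank}F<p$, and choose a unit vector $v$ with $F^Tv=0$. A jump of the state in direction $v$ causes no jump in the signal. We show that Brownian noise can conceal such jumps so well that their intensity may be negative for some jump sizes.

Let $\varphi$ be the standard normal density. For real $\varepsilon$, put

$$\pi_\varepsilon(dx)=(x^2-\varepsilon)\varphi(x)\,dx,$$

$$\kappa_\varepsilon(\lambda)=\int(e^{i\lambda x}-1)\,\pi_\varepsilon(dx)=(1-\varepsilon-\lambda^2)e^{-\lambda^2/2}-(1-\varepsilon).$$

For $s,t\in[0,1]$, put

$$g_s(t)=v-tAv+1\{t\ge s\}Av .$$

Write $\gamma[g]$ for the law of standard $p$-dimensional Brownian motion on $[0,1]$ with added drift $\int_0^tg$. Define the signed measure

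$$Q_\varepsilon=e^{\varepsilon-1}\sum_{n\ge0}\frac1{n!}\int_{(0,1)^n}\int_{\mathbb R^n}\gamma\Big[\sum_jx_jg_{s_j}\Big]\prod_j\pi_\varepsilon(dx_j)\,ds_j .\tag{13}$$

It has total mass one. The series converges in total variation, locally uniformly in complex $\varepsilon$. For $\varepsilon\le0$ it is plainly a probability measure.

Probability laws with signed Lévy measures are classical in finite dimensions (Linnik and Ostrovskii 1977; Lindner, Pan and Sato 2018). So is the device of proving positivity by grouping jumps in twos and threes, which we adapt here.

**Lemma 14** *There is $\varepsilon_0>0$ such that $Q_\varepsilon$ is a probability measure for every $\varepsilon\le\varepsilon_0$.*

*Proof*

We first show that there is an absolute constant $c>0$ such that, for $k\le3$ and jointly normal $Z_j$ with arbitrary means,

$$\mathrm E\prod_{j=1}^k(Z_j^2-\varepsilon)>0\qquad\text{if }0<\varepsilon\le c\min_j\mathrm EZ_j^2 .\tag{14}$$

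Scale each $Z_j$ to have second moment one. It is then an affine function of a standard normal vector in $\mathbb R^3$, with coefficients on the unit sphere of $\mathbb R^4$. By compactness, $\mathrm E\prod_jZ_j^2\ge c_0$ for an absolute $c_0>0$. There are at most seven other terms in the expanded product, each of modulus at most $3c$ when $c\le1$. This proves (14).

Now fix $s_1<\dots<s_n$, with $n\ge1$. By the Cameron–Martin formula, the inner integral in (13) has a density with respect to Wiener measure, equal to

$$(2\pi)^{-n/2}\int_{\mathbb R^n}\prod_j(x_j^2-\varepsilon)\,e^{x^T\xi-q(x)/2}\,dx,\qquad q(x)=|x|^2+\Big\|\sum_jx_jg_{s_j}\Big\|^2_{L^2},$$

where $\xi_j$ is the Wiener integral of $g_{s_j}$. For each value of $\xi$, this is a positive multiple of $\mathrm E\prod_j(Z_j^2-\varepsilon)$, where $Z$ is normal with precision form $q$.

Put $\sigma^{-2}=1+(1+|Av|)^2$ and $\varepsilon_0=c\sigma^2$, and let $0<\varepsilon\le\varepsilon_0$. If $n=1$, then $\mathrm{Var}(Z_1)\ge\sigma^2$ and (14) applies.

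If $n\ge2$, divide the indices into consecutive groups of two or three, and condition on the sum of the $Z_j$ in each group. If $x$ is supported on one group and sums to zero, then

$$\sum_jx_jg_{s_j}(t)=\Big(\sum_jx_j1\{t\ge s_j\}\Big)Av .$$

This vanishes outside the period between the first and last times of that group. The zero-sum subspaces of different groups are therefore orthogonal for $q$, and the groups are conditionally independent.

Let $j,j'$ be distinct members of one group, and let $e_j$ denote a coordinate vector. The conditional variance of $Z_j$ is the supremum of $x_j^2/q(x)$ over the zero-sum subspace of that group. It is at least

$$\frac1{q(e_j-e_{j'})}\ge\frac1{2+|Av|^2}\ge\sigma^2 .$$

By (14), each group has a positive conditional expectation. Every term of (13) is thus a positive measure. □

### 7.2 Impossibility of a characterisation

For $\varepsilon\le\varepsilon_0$, let $\zeta$ be a continuous process on $\mathbb R$, with $\zeta_0=0$, whose increment processes over the periods $[m,m+1]$, $m\in\mathbb Z$, are independent with law $Q_\varepsilon$. Define a series with continuous paths by

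$$\Theta_t=A\int_0^t\Theta_u\,du+\zeta_t,\qquad X^\varepsilon_t=F^T\Theta_t .$$

**Theorem 15** *For every $\varepsilon\le\varepsilon_0$, the contrast law of $X^\varepsilon$ is elementary. The series $X^\varepsilon$ is a constant DLM if and only if $\varepsilon\le0$.*

*Proof*

For a contrast $\mu$, we have $X^\varepsilon(\mu)=\int u_\mu^T\,d\zeta$. Put $w=v^Tu_\mu$. The jumps of $u_\mu$ lie in the range of $F$, so $w$ is continuous. Between jumps, $w'=-(Av)^Tu_\mu$. Hence

$$\int_0^1u_\mu^Tg_s\,dt=\int_0^1(w+tw')\,dt-\int_s^1w'\,dt=w(s).$$

The same calculation applies in each unit period. From (13),

$$\mathrm E\,e^{iX^\varepsilon(\mu)}=\exp\int\Big\{-\tfrac12|u_\mu(s)|^2+\kappa_\varepsilon\big(v^Tu_\mu(s)\big)\Big\}\,ds .\tag{15}$$

This is shift invariant and factorises over disjoint intervals, so the law is elementary. For $\varepsilon\le0$ it has the form (4), and Lemma 2 shows that $X^\varepsilon$ is a constant DLM.

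Let $\varepsilon>0$, and suppose that $X^\varepsilon$ is a constant DLM. By the uniqueness in Theorem 5, its contrast law is a single $P_{\rho,\psi}$. Being continuous, the series is its own signal up to a constant. Its contrasts are thus infinitely divisible, by Theorem 13.

Let $\mu_1,\mu_2,\dots$ span the contrasts supported in $[0,1]$. Define a continuous map from $(0,1)\times\mathbb R$ to $\mathbb R^{\mathbb N}$ by

$$T(s,x)=\big(x\,v^Tu_{\mu_k}(s)\big)_{k\ge1}.$$

It lists the contrasts of the function $f_{s,xv}$ of (12). If $T(s,x)=T(s',x')$, then $f_{s,xv}-f_{s',x'v}$ is a forecast function on $[0,1]$. It vanishes near $0$, and hence throughout $[0,1]$. When $x\ne0$, observability then gives $(s',x')=(s,x)$. In particular, $T(s,x)\ne0$ when $x\ne0$.

Let $\Lambda$ be the image under $T$ of the finite signed measure $ds\,\pi_\varepsilon(dx)$, and $\Lambda_k$ its projection on the first $k$ coordinates. Equation (15) gives a Lévy–Khintchine formula for the first $k$ contrasts, with the signed measure $\Lambda_k$. Move its negative part to the other side and use the uniqueness of Lévy measures. Infinite divisibility then implies that $\Lambda_k\ge0$ away from the origin.

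Now take the compact set

$$K=T\big([\tfrac13,\tfrac23]\times[\tfrac13\sqrt\varepsilon,\tfrac12\sqrt\varepsilon]\big),$$

with projections $K_k$. The cylinders over the $K_k$ decrease to $K$, and $0\notin K_k$ for large $k$. So $\Lambda(K)=\lim_k\Lambda_k(K_k)\ge0$. But $T^{-1}(K)$ is exactly the displayed rectangle, on which $x^2-\varepsilon<0$. Thus $\Lambda(K)<0$, a contradiction. □

*Proof of Theorem 4*

Section 5 shows that (i) implies (ii). Definition 3 consists of equalities of the kind allowed in (iii), so (ii) implies (iii).

Suppose that (iii) holds and (i) fails. Let $f$ belong to the family, and depend only on times in $[-m,m]$. Then $\mathrm Ef(X^\varepsilon)$ is the integral of a fixed bounded function against the product of $2m$ copies of $Q_\varepsilon$. By (13), it extends to an entire function of $\varepsilon$.

This function vanishes for $\varepsilon\le0$, where $X^\varepsilon$ is a constant DLM. It therefore vanishes at $\varepsilon_0$. As this holds for every $f$ in the family, $X^{\varepsilon_0}$ is a constant DLM, contrary to Theorem 15. □

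### 7.3 Example

For the locally linear model, take $v=(0,1)^T$. With $w(s)=\sum_{t\ge s}(t-s)\mu_t$, equation (15) becomes

$$\mathrm E\,e^{iX^\varepsilon(\mu)}=\exp\int\big\{-\tfrac12w'(s)^2-\tfrac12w(s)^2+\kappa_\varepsilon(w(s))\big\}\,ds .$$

For small $\varepsilon>0$, this is a coherent belief specification whose second differences are 3-step exchangeable at every sampling rate. It satisfies every finite-horizon equality of probabilities which holds for all locally linear DLMs. By Theorem 12, its contrasts also have the means and covariances of such a model. Yet no choice of noise laws produces it, because small changes of slope would have to occur at a negative rate.

## 8 Conclusions

For two-step invertible models, the constant DLM says exactly that the state-free observables are exchangeable over separated periods. The state, the two noises and their unknown laws can all be constructed from that judgement. Two-step invertibility was introduced as a convenience, but it is the precise condition for such a theorem to exist without distributional assumptions.

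For other models, such as those with a slope, the observation equation still follows from exchangeability. The normal and Bayes linear forms of the state equation follow from the corresponding symmetries. Conditional independence of state disturbances with unrestricted laws is then a further assumption, which no finite-horizon symmetry of the series expresses.

These results require judgements at arbitrarily fine sampling rates, and so concern models which can be embedded in continuous time. We have not classified the elementary signals which fail to be infinitely divisible.

## Appendix

### Tightness of the reduced series

*Proof of Lemma 6*

Let $\sum_{j=0}^pc_jz^j$ be the characteristic polynomial of $e^{2A}$, with $c_p=1$. By the Cayley–Hamilton theorem, $Y_t=\sum_jc_jX_{t+2j}$ is a vector of contrasts. Its law therefore does not depend on $t$. From (5),

$$\sum_jc_j\,D_h\circ\tau_{2j}=Y_h-Y_0-C_h\sum_iB_iY_{a_i}.$$

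The right side is tight over $h\in\mathbb T\cap[0,1]$. On $\mathcal X$, $D_h$ is $\mathcal F_{[0,1]}$-measurable, so the summands on the left are independent.

If a sum of independent vectors lies in a ball with probability at least $1-\eta$, then by Fubini's theorem each summand lies in some translate of the ball with that probability. Applying this to the term $j=p$ shows that $D_h-m(h)$ is tight, where $m(h)$ is a vector of marginal medians of $D_h$. It remains to bound $m$ near zero.

For each fixed $s$, (5) shows that

$$X_{s+h}-m(h)\quad\text{is tight over }h\in\mathbb T\cap[0,1].\tag{16}$$

Hence so is $\theta_h-Bm(h)$, where $B=\sum_iB_i$. Taking $s=h\le\frac12$ in (5) gives

$$D_{2h}=D_h+D_h\circ\tau_h+C_h\theta_h .$$

It follows that $m(2h)-(2I+C_hB)m(h)$ is bounded.

Choose $\delta=2^{-k}\le\frac12$ such that $\|C_hB\|\le\frac12$ for $h\le\delta$. Using also (16) with $s=\delta$, we find a constant $c$ such that, for $0\le h\le\delta$,

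$$\tfrac32|m(h)|\le|m(2h)|+c,\qquad|m(\delta+h)|\le|m(h)|+c .$$

For $n\ge k$, let $m_n$ be the maximum of $|m|$ over the finite set $2^{-n}\mathbb Z\cap[0,\delta]$. The two inequalities give $\frac32m_n\le m_n+2c$. So $m_n\le4c$ for all $n$, and $m$ is bounded on $\mathbb T\cap[0,\delta]$. By (16), $X_t$ is tight on every $[s,s+\delta]$, and hence on bounded sets. □
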